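# A Square-Root Law for Lot-sizing with Start-up Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

When every change of product uses up machine time, it is hard to tell whether an order book can be met, or how much initial stock is needed to meet it. We determine how accurately these questions can be answered in polynomial time. We consider single-mode multi-item lot-sizing over $T$ periods, with stationary capacities and stationary, sequence independent start-up times of at most $\kappa$ periods, $1\le\kappa\le T$. On one machine, the master linear program of the column generation approach gives the least initial stock, measured in periods of production, to within $O(\sqrt{\kappa T})$ for any number of items, and a matching plan can be built in polynomial time. A corresponding additive bound holds for total cost when production, set-up and start-up costs are stationary. Already for $\kappa=1$, the master bound can be wrong by $\sqrt T/16$ with six items, and it is NP-hard to distinguish a required stock of zero from one of $T^{1/2-\varepsilon}$. On $m$ unrelated machines, a polynomial algorithm either proves infeasibility or finds a plan that begins $O(\sqrt{\kappa mT})$ periods early. For $\kappa=1$ and $m$ part of the input, this is optimal up to a constant factor unless P = NP. For identical machines the factor $\sqrt m$ disappears.

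---

A plant is offered a year of orders for products that share one line, and the line must be cleaned before each batch. Short batches waste time on cleaning, while long batches keep other products waiting. Before asking for the cheapest plan, the planner needs to know whether there is any plan at all and, if not, how much must be bought in or made in advance. Without cleaning, it would be enough to compare cumulative requirements with the time available. With cleaning, the time available depends on the plan.

We study this question in the model of Vanderbeck (1998). There are $n$ items and $T$ periods. Item $i$ has demands $d^i_t$ and a capacity of $C^i>0$ units per period, of which $L^i\le C^i$ are lost in a start-up. With variables $x$, $s$, $y$, $z$ for production, stock, set-ups and start-ups, and with non-negative costs, the problem is

$$
[LCST]\qquad \min\ \sum_i h^i_0s^i_0+\sum_{i}\sum_{t=1}^T\left(p^ix^i_t+h^i_ts^i_t+f^iy^i_t+g^iz^i_t\right)
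$$

subject to, for all $i$ and $t$,

$$
\begin{gathered}
\sum_j y^j_t\le 1,\qquad s^i_{t-1}+x^i_t=d^i_t+s^i_t,\qquad x^i_t\le C^iy^i_t-L^iz^i_t,\\
z^i_t=\max\{0,\,y^i_t-y^i_{t-1}\},\qquad y^i_t\in\{0,1\},\qquad x,s\ge0,\qquad y^i_0=s^i_T=0 .
\end{gathered}
$$

We take production, set-up and start-up costs to be stationary. Lacking a feasibility test, Vanderbeck made the initial stocks $s^i_0$ decision variables. If $h_0^i=1/C^i$ and all other costs are zero, the optimal value is the least initial stock that sustains a plan, measured in periods of production. We call this value the *deficit* of the instance.

Vanderbeck solved $LCST$ by column generation and found the master linear program to be very tight on his test problems. He left open the complexity of feasibility for an arbitrary number of items, and he asked how decomposition would fare with several machines.

In this paper we show that the master is essentially the best polynomial feasibility test in the worst case. Our main result is a rounding procedure that loses only $O(\sqrt T)$ periods, whatever the number of items (Proposition 10). The master can indeed err by this much (Proposition 12), and no polynomial algorithm achieves a smaller exponent unless P = NP (Proposition 2). For $m$ unrelated machines, we measure the error by how early production must begin. The threshold is then $\Theta(\sqrt{mT})$, both for the master and, unless P = NP, for all polynomial algorithms (Propositions 5, 11 and 13; the lower bounds need $T$ at least proportional to $m$). The upper bounds extend to start-ups lasting several periods.

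## 1 Literature

Salomon *et al* (1991) studied the complexity of the *Discrete Lot-sizing model*, in which production is all-or-nothing. Vanderbeck (1998) pointed out that their reduction for feasibility with unit start-up times is not polynomial, and recorded the statement as a conjecture. Brüggemann and Jahnke (2000) proved strong NP-hardness of the decision version of the discrete model.

With unit capacities, our feasibility question is one of *sequencing job families with set-up times and deadlines*. Bruno and Downey (1978) proved that problem NP-hard. Cheng, Ng and Yuan (2003) proved strong NP-hardness, and Lu and Yuan (2007) did so for identical set-up times. These results concern exact solution. Woeginger (1998) gave an approximation scheme for the version with delivery times, which in our terms has error $\varepsilon T$ for any fixed $\varepsilon>0$. We know of no earlier polynomial algorithm with error $O(T^{\alpha})$ for some $\alpha<1$. For *unrelated machines*, with splittable jobs, set-up times and a common deadline, Correa *et al* (2015) obtained a constant factor approximation of the makespan.

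The classical argument for the *strength of the master* goes back to Manne (1958): in a basic solution, at most $T$ items are fractional. It says little about single-mode models, where at most $T$ items can be made at all. Constantino (1995) described the convex hull of the feasible $(y,z)$ vectors. With his inequalities added to the master, Vanderbeck observed average gaps below 2%.

Our rounding borrows two known devices. One is to aggregate constraints into groups and pass repeatedly to a basic solution, as in Karmarkar and Karp (1982) and, for constraints over time intervals, Bansal and Kulkarni (2015). The other is to round one binary digit at a time, as in Lovász, Spencer and Vesztergombi (1986) and, for scheduling, Bansal, Rohwedder and Svensson (2022). What we add is a way to recombine two plans for an item at the price of extra start-ups, at a scale that shrinks from one round to the next. This avoids the logarithmic factor usual in iterated rounding.

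## 2 Modelling Issues

A *run* is a maximal sequence of consecutive periods in which a machine is set up for the same item. To allow *long start-ups*, we assume only that $L^i\le\kappa C^i$, for an integer $1\le\kappa\le T$. The capacity in the $j$-th period of a run is then

$$
(jC^i-L^i)^+-((j-1)C^i-L^i)^+ .
$$

It is non-decreasing in $j$ and equals $C^i$ for $j>\kappa$. The case $\kappa=1$ is the formulation above. The general case has the capacities of the model $L=kC+\sigma$, $0\le\sigma<C$, that Vanderbeck proposed for further study. A run costs $g^i$ plus $f^i$ for each of its periods.

With *several machines* $a=1,\dots,m$, the data are $C^{ia}\ge0$ and $0\le L^{ia}\le\kappa C^{ia}$. An item may be made on several machines at once. The machines are *identical* if these data do not depend on $a$, and *unrelated* in general. For $m>1$ we study feasibility only.

An instance is *feasible* if it has a plan without initial stock. A plan has *head start* $\Delta$ if it may use the machines from period $1-\Delta$ onwards, the due dates being unchanged. An instance *needs* head start $\Delta$ if no plan without initial stock has a smaller one.

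Demands, capacities and start-up losses are integers. For fixed set-ups the remaining problem is a network flow problem, so we take all quantities to be integers. The input lists the demand of each period, so polynomial time allows a polynomial dependence on $T$.

We write $d_{k,l}=\sum_{t=k}^ld_t$, and likewise for other data. Eliminating $s_1,\dots,s_T$ changes the objective by a constant, which we omit. A unit made in period $t\geq1$ then costs $c^i_t=p^i+h^i_{t,T}$, and a unit of initial stock costs $c^i_0=h^i_0+h^i_{1,T}$. With $h^i=\max_{1\le t\le T}h^i_t$, we have

$$
c^i_{t'}-c^i_t\le (t-t')h^i\quad(1\le t'\le t),\qquad c^i_0-c^i_t\le h^i_0+t\,h^i. \tag{1}
$$

We express errors in cost as multiples of the *cost of one period*,

$$
\omega=\max_i\left(h^i_0C^i+f^i+g^i\right)+\sum_i h^id^i_{1,T}.
$$

This amount pays for buying one period's output, for one set-up and one start-up, and for holding the total demand for one period. For the deficit, $\omega=1$. We assume $\omega>0$, since otherwise everything can be bought for free.

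## 3 Complexity Issues

We begin with one machine. In the *block sequencing problem* there are $N$ jobs, each with a colour and a deadline $\delta_j\in\{1,\dots,N\}$. An ordering of the jobs is *valid* if each job $j$ has position at most $\delta_j$. A *block* is a maximal group of consecutive jobs of one colour.

It is NP-hard to decide whether some valid ordering has at most $R$ blocks, where $R\le N$. This is the theorem of Chan *et al* (2012) on the sorting buffer problem with unit costs. Indeed, with a buffer of size $b$, the $j$-th arrival can be served in any position from $j-b+1$ onwards, and reading the output backwards gives deadlines $\min\{N,N-j+b\}$. (Their rule that buffered jobs of the current colour are served at once is harmless, since advancing such a job creates no block.)

Given $N$ jobs and positive integers $Z$ and $S$, let $Q=Z+S$. We build a lot-sizing instance with $T=Z+QN$ and one item per colour, with $C^i=L^i=1$. Job $j$ becomes a demand for $Q$ units in period $Z+Q\delta_j$.

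**Observation 1** *If some valid ordering has at most $Z$ blocks, this instance is feasible. If every valid ordering has at least $Z+S$ blocks, then any plan with head start $\Delta$ and total initial stock $s$ satisfies $\Delta+s\ge S$.*

For the first claim, follow the ordering from period 1, using one start-up period per block and $Q$ periods per job. The job in position $k$ is complete by period $Z+Qk$.

For the second, suppose that $\Delta+s<S$. Allocate the supply of each item to its jobs in order of deadline, earliest supply first. As $s<Q$, the last unit of job $j$ is produced on the machine, in some period $e_j\le Z+Q\delta_j$. Order the jobs by $e_j$. If $j$ has position $k$, then

$$
kQ\le s+\Delta+e_j<Q(\delta_j+1),
$$

so the ordering is valid. Jobs in different blocks are completed in different runs. There are thus at least $Z+S$ start-up periods, in which nothing is produced. Counting periods gives $(NQ-s)+(Z+S)\le T+\Delta$, that is $S\le s+\Delta$, a contradiction. ∎

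**Proposition 2** *Consider one machine with $C^i=L^i=1$ for all $i$. For every fixed $\varepsilon>0$, it is NP-hard to distinguish feasible instances from those whose deficit and needed head start are both at least $T^{1/2-\varepsilon}$. Under the Exponential Time Hypothesis, there is a constant $b$ such that no polynomial algorithm makes this distinction with $\sqrt T/(\log T)^b$ in place of $T^{1/2-\varepsilon}$.*

Take $K$ copies of a block sequencing instance, with disjoint colours, and add $(k-1)N$ to the deadlines of copy $k$. By induction on $k$, every valid ordering puts copy $k$ in positions $(k-1)N+1,\dots,kN$. The least number of blocks is therefore at most $KR$ for a positive instance and at least $KR+K$ for a negative one.

Apply Observation 1 to these $KN$ jobs, with $Z=KR$ and $S=K$. Then $K^2\le T\le3K^2N^2$, and so $S\ge\sqrt T/(2N)$. The choice $K=(2N)^{\lceil1/\varepsilon\rceil}$ gives a polynomial reduction with $2N\le T^\varepsilon$, which proves the first claim.

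The Exponential Time Hypothesis excludes a $2^{o(\nu)}$ algorithm for 3-SAT with $\nu$ variables. Reduce 3-SAT to block sequencing with $N\le\nu^{e}$, for a constant $e$, and take $K=2^{\lceil\sqrt\nu\rceil}$. Then $T=2^{O(\sqrt\nu)}$ and $N\le(\log_2T)^{2e}$, which proves the second claim. ∎

The set-up vector certifies feasibility, and the plan built in Observation 1 is all-or-nothing. In particular, the conjecture recorded by Vanderbeck holds:

**Corollary 3** *When the number of items is part of the input, feasibility is strongly NP-complete for the discrete and the continuous set-up model, even if $L^i=C^i$ for all $i$.*

With unrelated machines, a shortage on many slow machines can force start-ups onto one fast machine. Take a graph with $N$ vertices, $\mu$ edges and all degrees in $\{1,2,3\}$, so that $N/2\le\mu\le3N/2$. For integers $1\le R\le N$ and $K\ge1$, and a constant $0<\gamma\le1$, put

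$$
Z=KR,\qquad Q=\mu K\lceil6/\gamma\rceil,\qquad t_k=Z+kQ,\qquad T=t_K .
$$

There is a *slow* machine for each edge, with capacity 1 and no start-up time. There is also one *fast* machine, with $C=L=\mu$. The items are as follows.

- Each slow machine has a filler item, which only it can make, with demand $Z$ in period $t_0$.
- For each vertex $v$ and each $k=1,\dots,K$, item $(v,k)$ has demand $Q\deg(v)$ in period $t_k$. It can be made on the fast machine and on the machines of the edges at $v$.

**Observation 4** *If the graph has a vertex cover of size at most $R$, this instance is feasible. If every vertex cover has size at least $R+\gamma N$, it needs a head start of at least $\gamma NK/4$.*

Given a vertex cover, assign each edge to its endpoint outside the cover if it has one, and to either endpoint otherwise. Each slow machine first makes its filler. During $(t_{k-1},t_k]$ it makes $(v,k)$, where $v$ is its assigned vertex. For each $k$, this leaves $\mu Q$ units, divided in multiples of $Q$ among at most $R$ items. The fast machine makes them in at most $Q+R$ periods. Starting in period 1, it completes stage $k$ by period $k(Q+R)\le t_k$.

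For the second claim, take a plan with head start $\Delta<\gamma NK/4$. Up to period $t_k$, the machines have gross capacity $2\mu(t_k+\Delta)$, while the demand due is $\mu Z+2\mu kQ$. Hence

$$
(\text{total stock at }t_k)+\mu\,(\text{fast start-ups up to }t_k)\le\mu(Z+2\Delta)\le\tfrac32\mu NK. \tag{2}
$$

Fix $k\geq 1$, and consider an edge $uv$ such that neither $(u,k)$ nor $(v,k)$ is ever made on the fast machine. One of the two receives at most $Q/2$ units from machine $uv$ during $(t_{k-1},t_k]$. That item must have a stock of at least $Q/2$ at $t_{k-1}$. By (2), at most $3\mu NK/Q\le\gamma N/2$ items have such a stock.

The vertices $v$ for which $(v,k)$ has such a stock or uses the fast machine therefore form a vertex cover. So at least $R+\gamma N/2$ items of stage $k$ use the fast machine. In all, it has at least $Z+\gamma NK/2$ start-ups, and (2) at $t_K$ gives $\Delta\ge\gamma NK/4$, a contradiction. ∎

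For some absolute constant $\gamma>0$, it is NP-hard to distinguish the two cases of Observation 4. This is the gap form of the hardness of vertex cover in graphs of maximum degree three (Berman and Karpinski, 1999; see also Alimonti and Kann, 2000). In our instance $m=\mu+1$ and $T=\Theta(mK^2)$, so $\gamma NK/4=\Omega(\sqrt{mT})$. Taking $K=\lceil m^{b/2}\rceil$, we obtain

**Proposition 5** *There is a constant $c>0$ such that, for unrelated machines and $\kappa=1$, it is NP-hard to distinguish feasible instances from those that need a head start of at least $c\sqrt{mT}$. For every fixed $b\ge0$, this remains true among instances with $T=\Theta(m^{1+b})$.*

Table 1 compares these limits with the results of the next two sections.

| | Polynomial algorithm | Worst case of the master | NP-hard |
|---|---|---|---|
| one machine (deficit) | $O(\sqrt T)$ | $\Theta(\sqrt T)$ | $T^{1/2-\varepsilon}$ |
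| unrelated machines (head start) | $O(\sqrt{mT})$ | $\Theta(\sqrt{mT})$ | $c\sqrt{mT}$ |

Table 1: Additive errors, in periods, for $\kappa=1$. The lower bounds in the second row hold in the ranges given in Propositions 5 and 13.

## 4 Solution Approach

Let $\mathcal Q^i$ be the set of plans for item $i$ alone. A plan $q$ has cost $c_q$ and set-up indicators $y^q_{at}$. By the *master* we mean the linear program

$$
[M]\qquad\min\Big\{\sum_i\sum_{q\in\mathcal Q^i}c_q\lambda_q\ :\ \sum_i\sum_{q\in\mathcal Q^i}y^q_{at}\lambda_q\le1\ \ \forall a,t;\quad\sum_{q\in\mathcal Q^i}\lambda_q=1\ \ \forall i;\quad\lambda\ge0\Big\}.
$$

Its *feasibility version* admits only plans without initial stock.

The square root arises as follows. Cutting $T$ periods of work into parts of size $r$ costs about $T/r$ start-ups. One round of linear programming then settles most of the parts, with an error of order $r$. We balance the two terms and repeat on the unsettled work, with a smaller $r$.

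### 4.1 Lots and covers

Number the units demanded of item $i$ in order of due date, and write $(u,v]$ for units $u+1,\dots,v$. A *lot* consists of a non-empty interval $(u,v]$, a machine $a$ with $C^{ia}>0$, and a *date* $t\in\{1,\dots,T\}$ such that $d^i_{1,t-1}\le u$. Thus no unit of the lot is due before its date. The *length* of the lot is

$$
\ell=\left\lceil (v-u+L^{ia})/C^{ia}\right\rceil ,
$$

and its cost is $g^i+f^i\ell+c^i_t(v-u)$. A *purchase* is an interval $(u,v]$ supplied from initial stock. It has length 0 and cost $c^i_0(v-u)$.

A *cover* $P$ of an interval is a partition of it into lots and purchases. A cover of an item is a cover of $(0,d^i_{1,T}]$. We track the following additive functions of a cover, and call them its *measures*:

- the *size* $|P|$, which is the total length of its lots;
- the *loads* $W_{a,J}(P)$, the total length of its lots on machine $a$ with date in $J$, for each interval $J$ of periods;
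- its cost divided by $\omega$ (taken as zero when we study feasibility only).

Given weights on the covers of each item, the *average* of a measure is its weighted sum over all covers of all items.

A cover can be *cut* at any integer point. If a lot is split, both parts keep its machine and date, and neither is longer than the original. Put $\eta=\kappa+1$. Since $\lceil\alpha\rceil+\lceil\alpha'\rceil\le\lceil\alpha+\alpha'\rceil+1$, the total length grows by at most $\eta$. The cost grows by at most $g^i+\eta f^i\le\eta\omega$. Hence

$$
\text{a cut increases each measure by at most }\eta. \tag{3}
$$

Let $\beta=\lceil\sqrt{\kappa T}\rceil$. The next two observations take us from the master to covers, and from covers back to a schedule.

**Observation 6** *The plans in a master solution can be replaced by covers, with the same weights, so that each load $W_{a,J}$ has average at most $|J|+2\beta$ and the average cost rises by at most $\beta\omega$. Each cover has size at most $2mT$ and lots of length at most $\beta+\kappa$. Plans without initial stock give covers without purchases.*

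Divide each run of a plan into pieces of $\beta$ periods, the last possibly shorter. Cover the first $s_0$ units by a purchase. Then take the pieces with positive output in order of their first period. Each becomes a lot that covers as many further units as the piece produces, and is dated by its first period. A lot of date $t$ is preceded by the initial stock and by all production of periods before $t$. So $u\ge d_{1,t-1}$, as required.

If the first piece of a run has $k$ periods, its lot has length at most $k$. A *later* piece of $k$ periods gives length at most $k+\kappa$. Each later piece directly follows a piece of exactly $\beta$ periods. On each machine, the number of later pieces is thus at most $T/\beta$, both in any single plan and in the weighted sum over all plans. As $\kappa T/\beta\le\beta\le T$, the bounds on size and length follow.

The pieces that begin in $J$ lie within $|J|+\beta$ consecutive periods. By the master constraints, the average of $W_{a,J}$ is at most $|J|+\beta+\kappa T/\beta\le|J|+2\beta$.

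Finally, each unit is dated at most $\beta$ periods before it was produced, and each later piece adds at most $g^i+\kappa f^i$ to the fixed costs. By (1), the average cost rises by at most $\beta\sum_ih^id^i_{1,T}+\beta\max_i(f^i+g^i)\le\beta\omega$. ∎

**Observation 7** *Take one cover of each item, with total loads $W_{a,J}$, and an integer $\Delta\ge0$. If $W_{a,[1,t]}\le t+\Delta$ for all $a$ and $t$, the lots can be produced with head start $\Delta$, each by its date. If $W_{a,J}\le|J|+\Delta$ for all $a$ and $J$, each lot of date $t$ can moreover be produced within $[t-\Delta,t]$.*

On each machine, take the lots in order of decreasing date. Place each one as late as possible, subject to ending by its date and before the lots already placed. Adjacent lots of one item merge into a single run, which can only increase capacities and save start-ups.

Suppose that a lot of date $t$ begins in period $t_0$. The machine is busy from $t_0$ until some lot ends exactly on its own date $t'\ge t$, and all lots in this stretch have dates in $[t,t']$. Hence $t'-t_0+1\le W_{a,[t,t']}$. The first hypothesis gives $t_0\ge1-\Delta$, and the second gives $t_0\ge t-\Delta$. ∎

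### 4.2 Rounding a mixture of covers

We first treat mixtures of two covers.

**Proposition 8** *For each $j$, let $P_j$ and $P'_j$ be covers of the same interval of some item, and let $\theta_j\in[0,1]$. Let $U=\sum_j(|P_j|+|P'_j|)$. One can find covers $P^*_j$ of these intervals, made of parts of $P_j$ and $P'_j$, such that for all measures $\varphi$ simultaneously*

$$
\sum_j\varphi(P^*_j)\le\sum_j\big(\theta_j\varphi(P_j)+(1-\theta_j)\varphi(P'_j)\big)+40\sqrt{\eta U}.
$$

*The time required is polynomial in $U$ and the length of the data.*

We use induction on $U$. Put $r=\sqrt{\eta U}$, and call the sum on the right-hand side the *weighted value* of $\varphi$. If $U<400\eta$, choose the cheaper cover of each pair. The cost does not rise, and every other measure totals at most $U\le20r$. Otherwise we have $20\eta\le r\le U/20$, and we proceed in three steps.

*Cutting.* Give each lot $(u,v]$ of length $\ell$ and capacity $C$ the $\ell$ *marks* $\min\{v,u+kC\}$, $k=1,\dots,\ell$, counted with multiplicity. They divide the lot into gaps of at most $C$ units. For each $j$, sort the marks of $P_j$ and $P'_j$ together, and cut both covers at every $\lceil r\rceil$-th mark. This divides the pair into *sub-pairs*, each of which inherits the weight $\theta_j$.

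There are at most $U/r$ cut points in all. By (3), each weighted value rises by at most $\eta U/r=r$, and the total size becomes at most $U+2r\le1.1\,U$.

Each sub-pair has size at most $1.2\,r$. To see this, note that at most $r$ marks lie strictly inside its interval. In either of its covers, a lot that is neither the first nor the last element is uncut, and all its marks lie strictly inside the interval. A first or last lot, with $k$ marks of its parent lot strictly inside it, has at most $(k+1)C$ units and so has length at most $k+\eta$. The size is therefore at most $r+4\eta\le1.2\,r$.

*Balancing.* For each machine, list its lots from both covers of all sub-pairs in order of date. Divide the list into consecutive *groups*, closing a group as soon as its total length reaches $8r$. A final group may remain open. Every group has total length at most $9.2\,r$, and at most $1.1\,U/(8r)$ groups are closed over all machines.

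Now treat the weights of the sub-pairs as variables in $[0,1]$. Require the weighted length of each closed group, and the weighted value of the size, to keep their present values. Among the solutions, find a vertex of least weighted cost.

The weighted cost and size do not rise. The lots counted by a load $W_{a,J}$ are consecutive in their list, so they consist of whole closed groups and parts of at most two further groups. The weighted value of the load thus rises by at most $18.4\,r$.

*Recursion.* A sub-pair of weight 0 or 1 has selected one of its covers. A vertex has no more fractional coordinates than there are equations, so the other sub-pairs have total size at most

$$
1.2\,r\left(\frac{1.1\,U}{8r}+1\right)\le0.165\,U+0.06\,U<U/4 .
$$

By induction, they can be rounded with a further rise of at most $40\sqrt{\eta U/4}=20r$. Let $P^*_j$ be the union of the covers chosen for the sub-pairs of pair $j$. Every measure has risen by at most $r+18.4\,r+20r\le40r$.

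There are $O(\log U)$ rounds, and all cut points are integers. Each round multiplies the common denominator of the weights by a subdeterminant of an integer matrix of polynomial size. The procedure is therefore polynomial. ∎

**Corollary 9** *Suppose that a convex combination of covers is given for each item, and let $V$ be the average size. One can find a single cover of each item, made of parts of the given covers, such that the total of each measure exceeds its average by at most $O(\sqrt{\eta V}+\eta)$. The time is polynomial in the length of the data and the sizes of the given covers.*

Let $k_0\ge0$ be the least integer such that $2^{k_0}$ is at least the number of covers times the sum of their sizes. Round all weights down to multiples of $2^{-k_0}$, and give the surplus to the cheapest cover of each item. No average rises by more than 1. Each item is now represented by a list of $2^{k_0}$ equally weighted covers, with repetitions. These lists have polynomial length.

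Suppose that the lists have length $2^k$, with $k\ge1$. Let $\varphi_k$ be the average of a measure $\varphi$, and $V_k$ the average size. Pair off the covers in each list, and apply Proposition 8 to all the pairs together, with $\theta_j=\frac12$ and $U=2^kV_k$. We obtain lists of length $2^{k-1}$ with

$$
\varphi_{k-1}\le\varphi_k+80\sqrt{\eta V_k/2^k}. \tag{4}
$$

For the size, (4) implies $\sqrt{V_{k-1}}\le\sqrt{V_k}+40\sqrt{\eta/2^k}$. Since $\sum_{k\ge1}2^{-k/2}<2.5$, it follows that $\sqrt{V_k}\le\sqrt{V+1}+100\sqrt\eta$ for all $k$. Summing (4) gives

$$
\varphi_0\le\varphi_{k_0}+200\sqrt\eta\,\big(\sqrt{V+1}+100\sqrt\eta\big),
$$

as required. ∎

### 4.3 One machine

**Proposition 10** *Consider $LCST$ with stationary capacities, stationary start-up times of at most $\kappa$ periods, and stationary production, set-up and start-up costs. One can find in polynomial time a plan whose cost exceeds the value of the master by at most $O(\sqrt{\kappa T})\,\omega$. In particular, the master determines the deficit to within $O(\sqrt{\kappa T})$. The implied constant is absolute.*

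We first solve the master. For $\kappa=1$, its pricing problem is solved by Vanderbeck's dynamic program. The underlying argument, due to Florian and Klein (1971), also applies when $L=kC+\sigma$. For fixed set-ups, every capacity is $0$, $C-\sigma$ or $C$. In an extreme flow, the stock vanishes somewhere between any two supplies that are strictly within their bounds, the initial stock included. As $s_T=0$, each cumulative supply $s_0+x_{1,t}$ has the form

$$
d_{1,\tau}\pm\big(jC+j'(C-\sigma)\big),\qquad \tau,j,j'\in\{0,\dots,T\}.
$$

Pricing is thus a shortest path problem with polynomially many states, each recording the period, the cumulative supply and the age of the current run. By the equivalence of separation and optimization (Grötschel, Lovász and Schrijver, 1981), an optimal master solution of polynomial support can be found in polynomial time.

Apply Observation 6, which gives average size $V\le3T$, and then Corollary 9. We obtain one cover per item and an integer $\Delta=O(\sqrt{\kappa T})$ such that every interval $J$ has load at most $|J|+\Delta$, and the cost exceeds the master value by at most $\Delta\omega$. By Observation 7, each lot of date $t$ can be produced within $[t-\Delta,t]$.

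It remains to remove the head start. Cancel all set-ups before period 1 and all production up to period $\kappa$, and supply the cancelled units from initial stock. A run that was under way at time 0 now starts in period 1, and has full capacity after period $\kappa$. The plan therefore satisfies all constraints. Its set-up and start-up costs are at most those charged to the lots.

By (1), a unit that is still produced costs at most $\Delta h^i$ more than it was charged. A cancelled unit had date at most $\Delta+\kappa$, so it costs at most $h^i_0+(\Delta+\kappa)h^i$ more. The cancelled units are the output of at most $\Delta+\kappa$ periods. The total increase is thus at most $(\Delta+\kappa)\omega$, and $\kappa\le\sqrt{\kappa T}$. ∎

### 4.4 Several machines

**Proposition 11** *Consider $m$ unrelated machines, with $m$ part of the input, stationary capacities, and stationary start-up times of at most $\kappa$ periods. A polynomial algorithm either shows that the feasibility version of the master has no solution, so that the instance is infeasible, or returns a plan without initial stock and with head start $O(\sqrt{\kappa mT})$. For identical machines the head start is $O(\sqrt{\kappa T})$.*

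Here we work with covers directly and do not solve the master. Call a cover of an item *admissible* if it has no purchase, has size at most $2mT$, and has lots of length at most $\beta+\kappa$. A choice of admissible covers $P^1,\dots,P^n$ has the *excess vector*

$$
\xi_{at}=\sum_iW_{a,[1,t]}(P^i)-(t+2\beta+1).
$$

Its entries, and the total loads, are at most $\rho=4nmT$ in absolute value.

We use the multiplicative weights method in the following form (Arora, Hazan and Kale, 2012). Suppose that an oracle, given any probability vector $\pi$ on the $mT$ coordinates, returns a vector $\xi\in[-\rho,\rho]^{mT}$ with $\pi\cdot\xi\le0$. Then, after $O(\rho^2\log(2mT))$ suitably chosen calls, the mean of the returned vectors is at most 1 in every coordinate.

If the master has a solution, Observation 6 shows that for every $\pi$ some admissible choice has $\pi\cdot\xi\le-1$. It is therefore enough to minimize $\pi\cdot\xi$ to within 1. If the value found is ever positive, the master has no solution.

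Round each $\pi_{at}$ down to a multiple of $1/(mT\rho)$. This lowers the $\pi$-weighted load of any choice by at most 1. After scaling by $mT\rho$, a lot of length $\ell$ and date $t$ on machine $a$ has a polynomially bounded integer *price* $\ell\,\Pi_{at}$, where $\Pi_{at}$ is the sum of the scaled weights $\pi_{a\tau}$ over $\tau\ge t$. We need an admissible cover of least price for each item.

For a fixed item, let $G(b,e)$ be the largest $u$ such that $(0,u]$ can be covered by lots of length at most $\beta+\kappa$, with size at most $b$ and price at most $e$. Covering more units never prevents us from appending a lot of a given date. Hence $G(b,e)$ is the largest of 0 and the values

$$
\min\{d_{1,T},\ u+(\ell C^{a}-L^{a})^+\},\qquad u=G(b-\ell,\ e-\ell\,\Pi_{at}),
$$

over all $a$, $t$ and $1\le\ell\le\beta+\kappa$ for which both arguments are non-negative and $u\ge d_{1,t-1}$. The table has polynomial size. The least $e$ with $G(2mT,e)=d_{1,T}$ gives the required cover. If there is no such $e$, the master has no solution.

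Unless infeasibility is detected, we obtain mixtures of admissible covers in which $W_{a,[1,t]}$ has average at most $t+2\beta+2$. Their average size is $O(mT)$. Corollary 9 gives one cover per item with $W_{a,[1,t]}\le t+O(\sqrt{\kappa mT})$, and Observation 7 gives the plan.

For identical machines, give all lots the same machine label before applying Corollary 9. After rounding, the lots of date at most $t$ have total length at most

$$
m(t+2\beta+2)+O(\sqrt{\kappa mT})\le m\big(t+O(\beta)\big).
$$

Take the lots in order of increasing date, and put each on the machine that becomes free first. A lot of date $t$ waits at most $t+O(\beta)$ periods and lasts at most $\beta+\kappa\le2\beta$. A head start of $O(\beta)$ is therefore enough. ∎

## 5 Worst-case Instances

We now show, with no complexity assumption, that these guarantees for the master have the right order.

**Proposition 12** *For arbitrarily large $T$, there is an instance with one machine, six items and $C^i=L^i=1$ whose deficit and needed head start are at least $\sqrt T/16$, although the master has a solution without initial stock. This solution satisfies every linear inequality in $(y,z)$ that is valid for all set-up sequences of one machine, including Constantino's.*

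Take nine jobs. Colour A has one job with deadline 1 and four with deadline 9. Colours B and D have one job each with deadline 5, and colours E and F have one job each with deadline 9. A valid ordering starts with A, and A cannot fill positions 1 to 5. So there are at least six blocks.

Concatenate an even number $K$ of copies, shifting deadlines as in Proposition 2. Use the same colours in every copy, except that a sixth colour replaces A in the even copies. Each copy begins with a colour absent from the preceding copy, so every valid ordering has at least $6K$ blocks. Apply Observation 1 with $Z=11K/2$, $S=K/2$ and $Q=6K$. Since $T\le60K^2$, we have $S\ge\sqrt T/16$.

For the master solution, give each colour a plain and a primed version, and consider the two rows

| position | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| five blocks | A | A | A | A | A | E | F | E′ | F′ |
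| six blocks | A′ | B | D | B′ | D′ | A′ | A′ | A′ | A′ |

Each version meets all the deadlines of its colour. Form one sequence that uses the first row in odd copies and the second row in even copies, and another that does the opposite. Each has exactly $Z$ blocks, and adjacent blocks have different colours even when primes are ignored. Turn each sequence into a machine schedule as in Observation 1. The periods used for position $k$, including any start-up, lie in $((k-1)Q,\,kQ+Z]$.

Now collect the runs of one version from both schedules. Its blocks are separated by at least one position, and $Q>Z$, so these runs neither overlap nor touch. They form a single-item plan without initial stock. Give each of the twelve plans weight $\frac12$. The resulting $(y,z)$ is the mean of those of the two machine schedules, so it satisfies the master constraints and all the stated inequalities. ∎

If start-up times, demands and due dates are multiplied by $\kappa$, every inequality in the proof of Observation 1 scales by $\kappa$, and the master solution can be stretched accordingly. The error becomes at least $\sqrt{\kappa T}/16$ in terms of the new horizon. The dependence on $\kappa$ in Proposition 10 is thus also tight.

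**Proposition 13** *There is a constant $c'>0$ with the following property. For all $m\ge1$ and $T\ge m/c'$, some instance with $m$ unrelated machines and $\kappa=1$ needs a head start of at least $c'\sqrt{mT}$, although the feasibility version of the master has a solution.*

We may add machines of zero capacity and final periods without demand. For $m\le6$, the claim then follows from the instances of Proposition 12.

For $m\ge7$, apply Observation 4 to $\lfloor(m-1)/6\rfloor$ disjoint complete graphs on four vertices, with $R=N/2$, $\gamma=1/4$ and $K=\lfloor\sqrt{T/(25\mu)}\rfloor$. The construction uses at most $25\mu K^2\le T$ periods. Every vertex cover has at least $3N/4$ vertices, so the head start needed is at least $NK/16=\Omega(\sqrt{mT})$.

In the master, the fillers occupy the slow machines up to $t_0$, and each item $(v,k)$ has two plans of weight $\frac12$. The first uses its three slow machines throughout $(t_{k-1},t_k]$. Each slow machine then carries weight 1.

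The second plan is a single run of $1+3Q/\mu$ periods on the fast machine. Divide the vertices into two halves. For each half, place these runs one after another from period 1, in order of $k$. As $\mu=3N/2$, each stage takes $R+Q$ periods, so stage $k$ ends by $t_k$. The fast machine carries weight at most 1 in every period. ∎

## 6 Final Remarks

With stationary start-up times of at most one period, feasibility cannot be decided exactly in polynomial time unless P = NP, but it can be decided to within $O(\sqrt T)$ periods on one machine. Decomposition by item already attains this accuracy. Further multi-item cuts may well help in practice, but by Proposition 2 no polynomially solvable relaxation can lower the exponent unless P = NP. For several machines, the worst-case loss from decomposition does not grow with their number if they are identical, and grows like $\sqrt m$ if they are unrelated.

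Our guarantees are asymptotic. The constants in Corollary 9 are large, and the bounds do not by themselves explain the small gaps that Vanderbeck observed with 24 or 36 periods. A rounding procedure with small constants would be of practical interest.

Two further questions remain. On one machine, our results leave open whether an error of $\varepsilon\sqrt T$ is attainable in polynomial time for every fixed $\varepsilon>0$. We also do not know the right exponent for the capacitated model with set-up times, in which several items share a period and the lots must also be packed into periods.

## References

Alimonti P. and V. Kann (2000). Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, Vol. **237**, pp. 123-134.

Arora S., E. Hazan and S. Kale (2012). The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, Vol. **8**, pp. 121-164.

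Bansal N. and J. Kulkarni (2015). Minimizing flow-time on unrelated machines. *Proceedings of STOC 2015*.

Bansal N., L. Rohwedder and O. Svensson (2022). Flow time scheduling and prefix Beck-Fiala. *Proceedings of STOC 2022*.

Berman P. and M. Karpinski (1999). On some tighter inapproximability results. *Proceedings of ICALP 1999*, LNCS **1644**, pp. 200-209.

Brüggemann W. and H. Jahnke (2000). The discrete lot-sizing and scheduling problem: complexity and modification for batch availability. *European Journal of Operational Research*, Vol. **124**, pp. 511-528.

Bruno J. and P. Downey (1978). Complexity of task sequencing with deadlines, set-up times and changeover costs. *SIAM Journal on Computing*, Vol. **7**, pp. 393-404.

Chan H.-L., N. Megow, R. Sitters and R. van Stee (2012). A note on sorting buffers offline. *Theoretical Computer Science*, Vol. **423**, pp. 11-18. See also arXiv:1009.4355, Theorem 1.

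Cheng T.C.E., C.T. Ng and J.J. Yuan (2003). The single machine batching problem with family setup times to minimize maximum lateness is strongly NP-hard. *Journal of Scheduling*, Vol. **6**, pp. 483-490.

Constantino M.F. (1995). A Polyhedral Approach to Production Planning Models: Start-up Costs and Times, Upper and Lower Bounds on Production. Ph.D. Thesis, Université Catholique de Louvain.

Correa J., A. Marchetti-Spaccamela, J. Matuschke, L. Stougie, O. Svensson, V. Verdugo and J. Verschae (2015). Strong LP formulations for scheduling splittable jobs on unrelated machines. *Mathematical Programming*, Vol. **154**, pp. 305-328.

Florian M. and M. Klein (1971). Deterministic production planning with concave costs and capacity constraints. *Management Science*, Vol. **18**, pp. 12-20.

Grötschel M., L. Lovász and A. Schrijver (1981). The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, Vol. **1**, pp. 169-197.

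Karmarkar N. and R.M. Karp (1982). An efficient approximation scheme for the one-dimensional bin-packing problem. *Proceedings of FOCS 1982*, pp. 312-320.

Lovász L., J. Spencer and K. Vesztergombi (1986). Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, Vol. **7**, pp. 151-160.

Lu L.F. and J.J. Yuan (2007). The single machine batching problem with identical family setup times to minimize maximum lateness is strongly NP-hard. *European Journal of Operational Research*, Vol. **177**, pp. 1302-1309.

Manne A.S. (1958). Programming of economic lot sizes. *Management Science*, Vol. **4**, pp. 115-135.

Salomon M., L.G. Kroon, R. Kuik and L.N. Van Wassenhove (1991). Some extensions of the discrete lotsizing and scheduling problem. *Management Science*, Vol. **37**, pp. 801-812.

Vanderbeck F. (1998). Lot-sizing with start-up times. *Management Science*, Vol. **44**, pp. 1409-1425.

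Woeginger G.J. (1998). A polynomial-time approximation scheme for single-machine sequencing with delivery times and sequence-independent batch set-up times. *Journal of Scheduling*, Vol. **1**, pp. 79-87.
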